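# ADMISSIBLE DENSITY KERNELS: A SHORT PROOF FOR NORMALIZED KERNELS AND A COUNTEREXAMPLE WITHOUT NORMALIZATION

Claude

*Autonomous unpublished manuscript*

Cline (1988) states that a square integrable kernel is admissible for mean integrated squared error exactly when its Fourier transform takes values in $[0,1]$. We give a short proof for normalized kernels, which include all those that integrate to 1. Without normalization the statement is false in every dimension. We also give a characterization valid for all square integrable kernels: a kernel is admissible exactly when it has the least $L^2$ norm among the kernels whose integrated squared bias never exceeds its own.

*Key words and phrases.* Kernel density estimation, admissibility, Fejér density.

**Introduction.** Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$ on $\mathbb R^d$. By a *kernel* we mean a real square integrable function $\kappa$, and we identify functions that agree almost everywhere. The estimator
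$$\hat f_{n,\kappa}(x)=\frac1n\sum_{j=1}^n\kappa(x-X_j)$$
has mean integrated squared error $\mathrm{MISE}(\kappa)=\mathrm{IV}(\kappa)+\mathrm{ISB}(\kappa)$, where
$$\mathrm{IV}(\kappa)=\int\operatorname{Var}\hat f_{n,\kappa}(x)\,dx,\qquad \mathrm{ISB}(\kappa)=\int\big(E\hat f_{n,\kappa}(x)-f(x)\big)^2dx.$$
A kernel $\lambda$ *dominates* $\kappa$ if $\mathrm{MISE}(\lambda)\le\mathrm{MISE}(\kappa)$ for all $n$ and $f$. A kernel dominated only by itself is *admissible*.

Let $\psi$ be the Fourier transform of $\kappa$. Theorem 1 of Cline (1988) asserts that $\kappa$ is admissible if and only if $0\le\psi\le1$. It also asserts that, for every $\kappa$, the kernel $\kappa_1$ with transform
$$\psi_1=\max\{0,\min\{1,\operatorname{Re}\psi\}\}\tag{1}$$
is admissible and satisfies
$$\mathrm{IV}(\kappa_1)\le\mathrm{IV}(\kappa),\qquad \mathrm{ISB}(\kappa_1)\le\mathrm{ISB}(\kappa)\qquad\text{for all $n$ and $f$.}\tag{2}$$
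Kernels whose integral is not 1 are expressly allowed.

**In this generality the theorem is false, so it cannot be proved at full strength.** Necessity and (2) are correct. Sufficiency and the admissibility of $\kappa_1$ can both fail. Call $\kappa$ *normalized* if $\psi(t)\to1$ as $t\to0$; for an integrable kernel this means $\int\kappa=1$. Theorem 1 below proves all of the assertions for normalized kernels, and proves necessity and (2) for all kernels. Theorem 2 yields counterexamples with any prescribed integral in $[0,1)$. Theorem 3 replaces the false assertions by ones that hold for every kernel.

The published proof of sufficiency infers the pointwise sign of a function $h$ from the sign of $\int h|\varphi|^2$ for all characteristic functions $\varphi$ of densities. This inference is invalid, as the function $h$ in the proof of Theorem 2 shows. The step therefore needs a new argument even for normalized kernels. Ours tests the risk on a single explicit family of densities, whose characteristic functions are concentrated near the origin and one pair of frequencies $\pm a$. Normalization removes the contribution of the origin, and a pointwise inequality at $a$ remains. The proof needs no spanning argument, case analysis or preliminary reduction of the competing kernel.

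Several ingredients are borrowed. The Fourier form of the risk is due to Watson and Leadbetter (1963). The truncation (1), and the use of large samples and of flat densities to separate bias from variance, are Cline's. Tsybakov (2009, Section 1.3) gives a textbook account of necessity for $d=1$. The Fejér density is a standard example with compactly supported transform [see Chacón, Montanero and Nogales (2007)], and shifting a transform by cosine modulation is classical. Inequality (9) below is the familiar device from Wiener's problem on positive definite functions [Shapiro (1975); see also Gaál and Révész (2018)]. We know of no earlier correction of Cline's theorem and no other proof of sufficiency.

Cline introduces kernels as being integrable too, but later admits a nonintegrable one, and (1) is only guaranteed to define a square integrable kernel. We therefore work in $L^2$. Corollary 1 shows that requiring integrability affects neither the characterization for normalized kernels nor the counterexamples.

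**Results.** Transforms of kernels are exactly the square integrable functions with $\psi(-t)=\overline{\psi(t)}$. Let $\varphi$ be the characteristic function of $f$. The transform of $\hat f_{n,\kappa}$ is $\psi$ times the empirical characteristic function, which has mean $\varphi$ and variance $(1-|\varphi|^2)/n$. By Plancherel's identity,
$$(2\pi)^d\,\mathrm{IV}(\kappa)=\frac1n\int|\psi|^2(1-|\varphi|^2),\qquad (2\pi)^d\,\mathrm{ISB}(\kappa)=\int|1-\psi|^2|\varphi|^2.\tag{3}$$

For $\varepsilon>0$ and $a\in\mathbb R^d$, put
$$w(x)=\prod_{j=1}^d\frac{1-\cos\varepsilon x_j}{\pi\varepsilon x_j^2},\qquad \Delta_a(t)=\prod_{j=1}^d\max\Big\{0,\,1-\frac{|t_j-a_j|}{\varepsilon}\Big\}.$$
The Fejér density $w$ is bounded and has characteristic function $\Delta_0$. The function $\Delta_a$ is supported by the cube $Q_a$ with center $a$ and side $2\varepsilon$. Given $a\neq0$, we always take $2\varepsilon<\max_j|a_j|$, so that $Q_0$, $Q_a$ and $Q_{-a}$ are disjoint.

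THEOREM 1. (i) *For every kernel $\kappa$, the kernel $\kappa_1$ defined by* (1) *satisfies* (2). *Hence every admissible kernel has $0\le\psi\le1$.*

(ii) *Every normalized kernel with $0\le\psi\le1$ is admissible. In particular, $\kappa_1$ is admissible whenever $\kappa$ is normalized.*

PROOF. (i) Neither taking the real part nor truncating to $[0,1]$ increases the distance of a number from 0 or from 1. Thus $|\psi_1|\le|\psi|$ and $|1-\psi_1|\le|1-\psi|$. Since $\psi_1$ is real and even, it is the transform of a kernel, and (3) gives (2). If $\kappa$ is admissible, then $\kappa=\kappa_1$.

(ii) Let $\lambda$, with transform $\chi$, dominate $\kappa$. For $a\ne0$, take
$$f(x)=w(x)(1+\cos a\cdot x),\qquad \varphi=\Delta_0+\tfrac12\Delta_a+\tfrac12\Delta_{-a}.\tag{4}$$
This $f$ is a bounded density, because $f\ge0$ and $\varphi(0)=1$.

For $n=1$, (3) gives $(2\pi)^d\,\mathrm{MISE}(\lambda)=\int|\chi|^2+\int(1-2\operatorname{Re}\chi)|\varphi|^2$, and likewise for $\kappa$. The last integral vanishes as $\varepsilon\to0$, since the three cubes shrink to points. Therefore
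$$\int|\chi|^2\le\int|\psi|^2.\tag{5}$$

Letting $n\to\infty$ instead, with any fixed density, gives
$$\mathrm{ISB}(\lambda)\le\mathrm{ISB}(\kappa).\tag{6}$$
The function $D=|1-\chi|^2-|1-\psi|^2$ is even and locally integrable. For the density (4), inequality (6) reads $\int D\Delta_0^2+\frac12\int D\Delta_a^2\le0$. Hence
$$\frac12\int D\,\Delta_a^2\le\int|1-\psi|^2\Delta_0^2.\tag{7}$$
Divide by $\int\Delta_0^2=(2\varepsilon/3)^d$ and let $\varepsilon\to0$. The right side tends to 0 because $\kappa$ is normalized. The left side tends to $D(a)/2$ for almost every $a$, by Lebesgue's differentiation theorem. (The averaging weight is at most $3^d$ times the uniform density on $Q_a$.)

Thus $|1-\chi|\le1-\psi$ almost everywhere, so $\operatorname{Re}\chi\ge\psi\ge0$. With (5), this gives
$$\int|\chi-\psi|^2=\int\big(|\chi|^2-2\psi\operatorname{Re}\chi+\psi^2\big)\le\int|\chi|^2-\int\psi^2\le0.$$
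Hence $\lambda=\kappa$. The last assertion follows because (1) preserves normalization. □

Changing the sign of the cosine in (4) shows that normalization cannot be dropped.

THEOREM 2. *Let $\kappa$ have a continuous transform with $0\le\psi\le1$, and suppose that $\psi(a)>\psi(0)$ for some $a$. Then $\kappa$ is inadmissible. Indeed, for suitable $\varepsilon,\eta>0$, the kernel*
$$\lambda(x)=\kappa(x)+\eta\,w(x)(1-\cos a\cdot x)\tag{8}$$
*has strictly smaller* IV *and strictly smaller* ISB *than $\kappa$, for every $n$ and $f$.*

PROOF. Since $\psi$ is continuous and even, we can choose $\varepsilon$ and $0\le p<q\le1$ so that $\psi\le p$ on $Q_0$ and $\psi\ge q$ on $Q_a\cup Q_{-a}$. Put $\eta=q-p$. The transform of $\lambda$ is $\psi+\eta h$, where
$$h=\Delta_0-\tfrac12\Delta_a-\tfrac12\Delta_{-a},\qquad h^2\le\Delta_0+\tfrac14\Delta_a+\tfrac14\Delta_{-a}.$$

Fix $f$, and write $b_c=\int\Delta_c|\varphi|^2$ and $v_c=\int\Delta_c(1-|\varphi|^2)$. Both are even in $c$. Since $|\varphi|^2$ is the characteristic function of $Z=X_1-X_2$, Fourier inversion gives
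$$b_a=(2\pi)^dE\big[w(Z)\cos a\cdot Z\big]\le(2\pi)^dE\,w(Z)=b_0.\tag{9}$$
As $b_c+v_c$ does not depend on $c$, we also have $v_0\le v_a$. By (3),
$$\begin{aligned}
(2\pi)^d\big[\mathrm{ISB}(\lambda)-\mathrm{ISB}(\kappa)\big]
&=\int\big(-2\eta(1-\psi)h+\eta^2h^2\big)|\varphi|^2\\
&\le-2\eta\big[(1-p)b_0-(1-q)b_a\big]+\eta^2\big(b_0+\tfrac12b_a\big)\le-\tfrac12\eta^2b_0
\end{aligned}$$
and
$$\begin{aligned}
n(2\pi)^d\big[\mathrm{IV}(\lambda)-\mathrm{IV}(\kappa)\big]
&=\int\big(2\eta\psi h+\eta^2h^2\big)(1-|\varphi|^2)\\
&\le2\eta\big[pv_0-qv_a\big]+\eta^2\big(v_0+\tfrac12v_a\big)\le-\tfrac12\eta^2v_a.
\end{aligned}$$
Finally, $b_0>0$ because $\varphi$ is continuous with $\varphi(0)=1$, and $v_a>0$ because $|\varphi(t)|<1$ for $t\ne0$. □

By (9), $\int h|\varphi|^2=b_0-b_a\ge0$ for every density, although $h$ changes sign. This is the failure of the inference described in the introduction.

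COROLLARY 1. *Suppose that only integrable kernels are allowed in the definition of admissibility. Then $0\le\psi\le1$ is still necessary, it is still sufficient when $\int\kappa=1$, and Theorem* 2 *still holds.*

PROOF. Removing competitors preserves admissibility, and the kernel (8) is integrable when $\kappa$ is. Only necessity remains. By (3), a kernel dominates $\kappa$ if its transform is everywhere at least as close as $\psi$ to both 0 and 1. The integrable kernel $(\kappa(x)+\kappa(-x))/2$ has transform $\operatorname{Re}\psi$, so an admissible $\kappa$ has real $\psi$.

If the continuous function $\psi$ leaves $[0,1]$, it does so at some $a\ne0$. For small $\varepsilon,\eta>0$ and the appropriate sign, $\psi\pm\eta(\Delta_a+\Delta_{-a})$ lies between $\psi$ and $\psi_1$. The integrable kernel $\kappa(x)\pm2\eta w(x)\cos a\cdot x$ then dominates $\kappa$ and differs from it. □

The next statement is made in Cline's introduction. It does not follow from $0\le\psi\le1$ alone, but it is true.

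COROLLARY 2. *If $\kappa$ is nonzero, integrable and admissible, then $0<\int\kappa\le1$ and $\kappa/\int\kappa$ is admissible.*

PROOF. Theorems 1(i) and 2 give $0\le\psi\le\psi(0)\le1$, and so $\psi(0)>0$. Apply Theorem 1(ii) to $\psi/\psi(0)$. □

For a general kernel, the pointwise projection (1) can be replaced by a projection in $L^2$.

THEOREM 3. *Let $\kappa$ be any kernel, and let $C$ be the set of kernels $\lambda$ with $\mathrm{ISB}(\lambda)\le\mathrm{ISB}(\kappa)$ for all $f$. Then $C$ has a unique element $\kappa_*$ of least $L^2$ norm. This kernel is admissible, and* (2) *holds with $\kappa_*$ in place of $\kappa_1$. Consequently, $\kappa$ is admissible if and only if $\kappa=\kappa_*$.*

PROOF. For each $f$, $\mathrm{ISB}(\lambda)=\|\lambda*f-f\|_2^2$ is convex and continuous in $\lambda\in L^2$. Thus $C$ is closed, convex and nonempty, and $\kappa_*$ exists and is unique.

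The derivations of (5) and (6) used nothing but domination. Hence any kernel dominating $\kappa_*$ belongs to $C$ and has norm at most $\|\kappa_*\|_2$, so it equals $\kappa_*$. This proves that $\kappa_*$ is admissible.

The bias inequality in (2) holds by definition. For the variance, let $\psi_*$ be the transform of $\kappa_*$, fix $f$, and consider the kernel with transform
$$\chi=|\varphi|^2\psi_*+(1-|\varphi|^2)\psi.$$
Let $g$ be any square integrable density, with characteristic function $\gamma$. Convexity of $z\mapsto|1-z|^2$ gives
$$\int\big(|1-\chi|^2-|1-\psi|^2\big)|\gamma|^2\le\int\big(|1-\psi_*|^2-|1-\psi|^2\big)|\varphi\gamma|^2\le0.$$
The last inequality holds because $\kappa_*\in C$ and $\varphi\gamma$ is the characteristic function of the square integrable density $f*g$. So $\chi$ is the transform of a member of $C$.

Since $C$ is convex and $\kappa_*$ has least norm in it, $\operatorname{Re}\int\overline{\psi_*}(\chi-\psi_*)\ge0$. Therefore
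$$\int\big(|\psi|^2-|\psi_*|^2\big)(1-|\varphi|^2)\ge2\operatorname{Re}\int\overline{\psi_*}(\psi-\psi_*)(1-|\varphi|^2)=2\operatorname{Re}\int\overline{\psi_*}(\chi-\psi_*)\ge0.$$
By (3), $\mathrm{IV}(\kappa_*)\le\mathrm{IV}(\kappa)$. Thus $\kappa_*$ dominates $\kappa$, and the last assertion follows. □

**Examples.** The pyramid, normal, Laplace, logistic and Fourier integral kernels discussed by Cline are normalized and have transforms in $[0,1]$. They are admissible by Theorem 1(ii). The Epanechnikov kernel is inadmissible by Theorem 1(i), since its transform takes negative values.

For a counterexample in any dimension, let $0\le m\le1$ and
$$\kappa(x)=(m+2\cos3x_1)\prod_{j=1}^d\frac{1-\cos x_j}{\pi x_j^2}.$$
This kernel is bounded, even and integrable, with integral $m$. Its transform is $m\Delta_0+\Delta_a+\Delta_{-a}$, with $\varepsilon=1$ and $a=(3,0,\dots,0)$. Thus $0\le\psi\le1$ and $\kappa_1=\kappa$. The kernel is admissible when $m=1$. For every $m<1$ it is inadmissible by Theorem 2, because $\psi(a)=1>\psi(0)$.

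When $d=1$ and $m=0$, the proof of Theorem 2 applies with $p=0$ and $q=\varepsilon=\frac12$. It shows that
$$\kappa(x)=\frac{2(1-\cos x)\cos3x}{\pi x^2}$$
has strictly larger integrated variance and strictly larger integrated squared bias, for every density and sample size, than
$$\lambda(x)=\kappa(x)+\frac{(1-\cos(x/2))(1-\cos3x)}{\pi x^2}.$$

Normalization is not necessary for admissibility. Let $\varphi_0$ be the characteristic function of a normal density, let $c\ge0$, and put
$$\psi=\frac{c|\varphi_0|^2}{1+c|\varphi_0|^2}.$$
This is the transform of an integrable kernel with integral $c/(1+c)$. Pointwise minimization shows that $\psi$ is the unique minimizer of $\int|\chi|^2+c\int|1-\chi|^2|\varphi_0|^2$. By (5) and (6), no other kernel can dominate it. So for each $m\in[0,1)$, the kernels with integral $m$ and $0\le\psi\le1$ include both admissible and inadmissible ones.

## REFERENCES

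CHACÓN, J. E., MONTANERO, J. and NOGALES, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Statist.* **19** 13–21. arXiv:1111.4542.

CLINE, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* **16** 1421–1427.

GAÁL, M. and RÉVÉSZ, SZ. GY. (2018). Integral comparisons of nonnegative positive definite functions on LCA groups. arXiv:1803.06409.

SHAPIRO, H. S. (1975). Majorant problems for Fourier coefficients. *Quart. J. Math. Oxford Ser. (2)* **26** 9–18.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.
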